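# On the Computational Cost of the Weight Function in Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modal local constant estimator maximizes a weighted kernel density estimate of $n$ responses. We show that when the responses are vectors of unrestricted dimension, the worst case cost of this maximization is governed by the weight function. With the normal weight, a randomized algorithm based on stochastic EM attains the global maximum to relative accuracy $\epsilon$ in time $n^{O(\log\log(n/\epsilon))}$, up to a factor polynomial in the input length. Under the randomized exponential time hypothesis, this exponent has the optimal order at $\epsilon=1/n$, and the problem is neither polynomial nor NP-hard. With a Student type weight of fixed exponent, polynomial time suffices. With the Epanechnikov and bisquare weights, the problem is NP-hard under randomized reductions. For local polynomials of fixed degree with the normal weight, we obtain quasi-polynomial time at accuracy $1/n$.

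**Keywords and Phrases:** Modal Regression, Kernel Density Estimate, Weight Function, EM Algorithm, Mean Shift, Computational Complexity.

**AMS Classification:** 62G08; 62G35; 68Q17; 68Q25.

## 1 Introduction

In the regression model

$$Y=m(X)+\xi, \tag{1.1}$$

a few large errors $\xi$ can ruin a local least squares estimate of $m$. Robust alternatives were developed by Cleveland (1979), Fan, Hu and Truong (1994) and many others. Yao, Lindsay and Li (2012) proposed to maximize a local average of normal densities evaluated at the residuals. This criterion can be climbed by the modal EM algorithm of Li, Ray and Lindsay (2007). Song, Wang and Yao (2009) (SWY) replaced the normal density by a general weight function, with a smoothed bisquare as their main example. They found that the formulas for the bias, the variance and the limit distribution keep their form. They also named ease of computation as the advantage of the method over quantile regression.

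The estimator is defined as a maximizer, while the guarantees for EM concern stationary points. For a scalar response and a fixed degree, as in SWY, the maximizer lies in a space of bounded dimension. This is no longer so when the response is a long vector, such as a curve or an image. The local constant estimator is then the mode of a high dimensional kernel density estimate, and the EM iteration is the mean shift algorithm. See Carreira-Perpiñán (2007), Huang, Fu and Sidiropoulos (2018) and Yamasaki and Tanaka (2023) for its convergence.

The best global algorithms that we know of in unrestricted dimension are due to Shenmaier (2019), Lee, Li, Musco, Phillips and Tai (2021) and Luo, Musco and Widdershoven (2023). For relative accuracy $\epsilon$, their time bounds are exponential in a polynomial of $\log n$ and $1/\epsilon$. At $\epsilon=1/n$ these bounds are exponential in $n$. Luo et al. also proved NP-hardness for the box kernel, and asked for similar results for the kernels used in practice, the normal among them.

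This paper determines how the cost depends on the weight function. For the local constant fit at accuracy $1/n$, and up to factors polynomial in the input length, the answer is as follows.

| Weight function | Worst case cost |
|---|---|
| Student type, fixed exponent | polynomial |
| Normal | $n^{\Theta(\log\log n)}$ for randomized algorithms; the lower bound assumes the randomized exponential time hypothesis |
| Epanechnikov, bisquare | NP-hard under randomized reductions |

For the normal weight, the accuracy enters our exponent through $\log\log(1/\epsilon)$ in place of a power of $1/\epsilon$. Under the same hypothesis, the question of Luo et al. therefore has a negative answer for the normal kernel, at any accuracy written in binary.

Two facts lie behind the normal case. First, at a global maximum, the missing information matrix of EM has trace at most $2\log n$ in every dimension. Second, global optimality forces the E-step probabilities at a nearby point to be close in relative entropy to those at the maximum.

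Several of the tools are borrowed. Approximating a mean by a sample average is Maurey's method, which also underlies earlier algorithms for this problem. Our entropy calculation resembles the redundancy of predictive codes in Rissanen (1984). Treating a few nonconcave directions separately goes back at least to Vavasis (1992). The lower bounds use the subsampling of kernel density estimates reviewed by Phillips and Tai (2020), and a cubic form of Nesterov (2003).

Section 2 describes the estimators and the EM algorithms. Section 3 gives the results for the normal weight, and Section 4 treats the other weights. All proofs are in Section 5.

## 2 Modal Local Constant and Local Polynomial with Vector Response

Let $(X_i,Y_i)\in\mathbb R\times\mathbb R^d$, $i=1,\dots,n$, be the data, with $n\ge2$. For a kernel $K$, a bandwidth $h_1$ and a target point $x_0$, put

$$c_i=K_{h_1}(X_i-x_0),\qquad z_i=(1,X_i-x_0,\dots,(X_i-x_0)^p)^T .$$

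We keep only observations with $c_i>0$, and we measure the responses in units of their bandwidth $h_2$. The modal local polynomial estimator maximizes

$$F(B)=\sum_{i=1}^n c_i\,W(Y_i-Bz_i) \tag{2.1}$$

over $d\times(p+1)$ matrices $B$. We may assume that the $z_i$ span $\mathbb R^{p+1}$, since otherwise the degree can be lowered. When $p=0$ we write $y$ for $B$, so that $F(y)=\sum_i c_iW(Y_i-y)$.

Take $W(y)=\exp(-|y|^2/2)$, where $|\cdot|$ is the Euclidean norm. The E-step computes the probabilities

$$\alpha_i(B)=c_iW(Y_i-Bz_i)/F(B). \tag{2.2}$$

The M-step is the least squares fit with these weights, and it does not decrease $F$. By Cramer's rule and the Cauchy–Binet formula, such a fit lies in the convex hull of the polynomials that interpolate $p+1$ observations with distinct covariates. Hence $F$ attains its maximum in that compact set.

For $p=0$ we also use the stochastic version of EM, in the sense of Delyon, Lavielle and Moulines (1999). Draw $I_1$ uniformly from $\{1,\dots,n\}$, and for $k\ge1$ set

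$$y_k=\frac1k\sum_{j=1}^kY_{I_j},\qquad \Pr(I_{k+1}=i\mid I_1,\dots,I_k)=\alpha_i(y_k). \tag{2.3}$$

For statements about computation, the numbers $c_i$, $z_i$, $Y_i$ are rational and occupy $b$ bits in total. Time is counted in bit operations. A randomized algorithm must succeed with probability at least $2/3$ on every input. For $0<\epsilon\le1/2$, an **$\epsilon$-mode** is a rational $B$ such that

$$F(B)\ge(1-\epsilon)\sup F .$$

This is a requirement on the value of the criterion. When two peaks are nearly tied, an $\epsilon$-mode may lie on either one.

## 3 General Weight Functions and Main Results

We consider three kinds of weight function. Normalizing constants do not affect the maximizer and are omitted. The exponent $\gamma$ stays fixed as $d$ grows.

**(w1)** $W(y)=\exp(-|y|^2/2)$.

**(w2)** $W(y)=(1+|y|^2)^{-\gamma}$, with $\gamma>0$ rational.

**(w3)** $W(y)=(1-|y|^2)_+^{\gamma}$, with $\gamma\ge1$.

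The lower bounds for (w1) use the randomized forms of two standard hypotheses. The first is the exponential time hypothesis of Impagliazzo and Paturi (2001). The second is its gap version, due to Dinur (2016) and Manurangsi and Raghavendra (2017), stated here with bounded occurrences.

**(e1)** For some $a>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{aN})$.

**(e2)** For some $a,a'>0$ and $D<\infty$, no randomized algorithm running in time $O(2^{aN})$ distinguishes satisfiable 3-CNF formulas from those in which every assignment violates a fraction at least $a'$ of the clauses. This holds even when each of the $N$ variables occurs in at most $D$ clauses.

The first theorem bounds from below the chance that stochastic EM approaches the global maximum. The bound involves neither the dimension nor the configuration of the data.

**Theorem 3.1.** *Assume (w1) and $p=0$, and let $y^*$ be any global maximizer of $F$. For every $k\ge1$, with probability at least $\frac14(e^2k)^{-2\log n}$, the iterate (2.3) satisfies*

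$$|y_k-y^*|^2\le\frac{4\log n}{k}\qquad\text{and}\qquad F(y_k)\ge n^{-2/k}F(y^*).$$

Restarting (2.3) with $k$ a power of $\log n$ thus brings us close to $y^*$. A deterministic second stage then gives high accuracy.

**Theorem 3.2.** *Assume (w1) and $p=0$. There is a randomized algorithm that finds an $\epsilon$-mode in time*

$$n^{O(\log\log(n/\epsilon))}\,b^{O(1)} .$$

*The implied constants are absolute.*

Even for $\epsilon=2^{-b}$ the time is $b^{O(\log b)}$. Consequently, under (e1), finding an $\epsilon$-mode with $\epsilon$ given in binary is not NP-hard. The next theorem shows that the iterated logarithm cannot be removed.

**Theorem 3.3.** *Assume (w1) and $p=0$, and consider only inputs with $c_i=1/n$ and $d\le\log n$. Each statement below holds for some $c>0$.*

*(a). Under (e1), no randomized algorithm finds a $1/n$-mode in time $n^{c\log\log n}b^{O(1)}$.*

*(b). Under (e2), no randomized algorithm finds even a $1/2$-mode in time $n^{c\log\log\log n}b^{O(1)}$.*

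*(c). Without any hypothesis, for infinitely many $n$ there are data with $n^{c\log\log n}$ disjoint open cubes, each containing a local maximum of $F$ that is higher than all values on the boundary of that cube.*

Under (e1), Theorems 3.2 and 3.3(a) determine the order of the exponent whenever $\exp(-\log^Cn)\le\epsilon\le1/n$ for a fixed $C$. Part (c) may be compared with Edelsbrunner, Fasy and Rote (2013), whose examples have a superlinear but polynomial number of modes.

The stochastic stage extends to polynomial fits.

**Theorem 3.4.** *Assume (w1) and fix $p$. For $1/n\le\epsilon\le1/2$, there is a randomized algorithm that finds an $\epsilon$-mode of (2.1) in time $(\epsilon^{-1}\log n)^{O(\log n)}b^{O(1)}$. The implied constants depend only on $p$.*

## 4 Weight Function Selection

### 4.1 Heavy Tailed Weights

Under (w2), the number of directions in which the criterion is nearly flat at its maximum is bounded in terms of $\gamma$ alone. This gives a polynomial algorithm.

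**Theorem 4.1.** *Assume (w2) and $p=0$. There is a deterministic algorithm that finds an $\epsilon$-mode in time polynomial in $b$ and $\log(1/\epsilon)$. The polynomial depends only on $\gamma$.*

### 4.2 Compactly Supported Weights

Condition (w3) includes the Epanechnikov weight, $\gamma=1$, and the bisquare, $\gamma=2$. Observations near the edge of the support can now create a polynomial number of flat directions.

**Theorem 4.2.** *Assume (w3), $p=0$ and $c_i=1/n$. Finding a $1/n$-mode is NP-hard under randomized polynomial time reductions.*

Thus the passage from the normal weight to the bisquare, which matters little for the asymptotic formulas, changes the complexity of the estimator. The lower bounds in Theorems 3.3 and 4.2 extend to every degree $p$ if tied covariates are allowed, by taking all $X_i=x_0$.

These results concern the worst case with growing $d$. They do not assert hardness for a scalar response, and the constants in our algorithms are too large for direct use. For the normal weight, two gaps in the exponent remain. At fixed accuracy and $p=0$, our bounds are $\log\log\log n$ and $\log\log n$. At accuracy $1/n$ and $p\ge1$, they are $\log\log n$ and $\log n$.

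## 5 Proofs of the Main Results

We use the following theorem of Renegar (1992). Whether $s$ polynomial inequalities of degree at most $N\ge2$ in $\ell$ variables have a common real solution can be decided in time $(sN)^{O(\ell)}$ times a polynomial in the length of the integer coefficients.

Our algorithms generate many starting points, of which at least one is good. Each is processed for the time that a good one needs, and the output with the largest computed value of $\log F$ is kept. Since $\log F$ can be evaluated to $s$ binary digits in time polynomial in $b$, $s$ and the length of the argument, this selection costs only a constant factor in $\epsilon$. Random draws are simulated with enough digits to make the total variation error negligible relative to the success probability. This costs a polynomial factor in time.

Under (w1), let $B^*$ be a global maximizer, and write

$$r_i=Y_i-B^*z_i,\qquad \alpha_i=\alpha_i(B^*),\qquad \|\Delta\|_*^2=\sum_i\alpha_i|\Delta z_i|^2 .$$

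The relative entropy is denoted by $\mathrm{KL}$.

**Lemma 5.1.** *Under (w1), $\sum_i\alpha_ir_iz_i^T=0$ and $\alpha_i\le e^{-|r_i|^2/2}$. For every $B$,*

$$\mathrm{KL}(\alpha\,\|\,\alpha(B))+\log\frac{F(B^*)}{F(B)}=\frac12\|B-B^*\|_*^2, \tag{5.1}$$

*and both terms on the left are nonnegative.*

*Proof.* The first claim is stationarity. Some matrix fits the $i$-th observation exactly, so $F(B^*)\ge c_i$, which gives the second. By (2.2),

$$\log\frac{\alpha_i}{\alpha_i(B)}+\log\frac{F(B^*)}{F(B)}=\frac12|r_i-(B-B^*)z_i|^2-\frac12|r_i|^2 .$$

Average with the weights $\alpha_i$. The cross term vanishes by stationarity. □

Identity (5.1) is the usual EM decomposition of Dempster, Laird and Rubin (1977). We use it at the global maximum, where it bounds the relative entropy from above.

**Lemma 5.2.** *Let $B_j$ be a function of $I_1,\dots,I_j$. Under $P$, let the indices be independent with law $\alpha$. Under $Q$, let $I_1$ be uniform and let $I_{j+1}$ have conditional law $\alpha(B_j)$. Suppose that $V>0$ and $E_P\|B_j-B^*\|_*^2\le V/j$ for $1\le j\le k$. Then*

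$$Q\big(\|B_k-B^*\|_*^2\le2V/k\big)\ge\tfrac14\,n^{-2}(ek)^{-V}.$$

*On this event $F(B_k)\ge e^{-V/k}F(B^*)$.*

*Proof.* By the chain rule and (5.1), the laws of the first $k$ indices satisfy

$$\mathrm{KL}(P\|Q)\le\log n+\sum_{j<k}\frac{V}{2j}\le\log n+\frac V2\log(ek).$$

Call the event $\mathcal E$. Markov's inequality gives $P(\mathcal E)\ge1/2$. Data processing gives

$$\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\{1/Q(\mathcal E)\}-\log2.$$

These inequalities yield the bound on $Q(\mathcal E)$. The last claim follows from (5.1). □

**Proof of Theorem 3.1.** By Lemma 5.1, the $r_i$ have mean zero under $\alpha$, and

$$\sum_i\alpha_i|r_i|^2\le2\sum_i\alpha_i\log(1/\alpha_i)\le2\log n .$$

Hence $E_P|y_j-y^*|^2\le(2\log n)/j$. Apply Lemma 5.2 with $V=2\log n$. □

The next two lemmas form the second stage.

**Lemma 5.3.** *Let $\Sigma$ be positive semidefinite, with trace at most $A$ and entries computable to any precision in polynomial time. Let $A\ge1>\eta>0$. In polynomial time one can find a rational subspace $U$ of dimension at most $2A/\eta$ such that $w^T\Sigma w\le\eta|w|^2$ for all $w\perp U$.*

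*Proof.* Start from $U=\{0\}$, and let $\Pi$ be the orthogonal projection on $U^\perp$. Approximate the top eigenpair of $\Pi\Sigma\Pi$. Either this certifies $\|\Pi\Sigma\Pi\|\le\eta$ and we stop, or it gives a vector $x$, with $O(\log(2dA/\eta))$ digits per coordinate, such that $e=\Pi x/|\Pi x|$ satisfies $e^T\Sigma e\ge\eta/2$. In the second case add $x$ to $U$ and repeat. The successive vectors $e$ are orthonormal, so there are at most $2A/\eta$ of them. □

**Lemma 5.4.** *Let $A\ge2$ and $\delta=(10A)^{-5}$. Let $g:\mathbb R^d\to\mathbb R$ satisfy $g(0)=0$ and have a global maximizer $v^*$ with $|v^*|\le\delta$. Put $\Lambda(v)=g(v)+v^Tv/2$. Suppose that*

*(i) $\Lambda$ extends holomorphically to a neighborhood of $\{v\in\mathbb C^d:|v|\le1/A\}$, and $\|D^2\Lambda\|\le A$ on this ball;*

*(ii) $\Sigma=D^2\Lambda(0)$ is positive semidefinite with trace at most $A$;*

*(iii) at real points of the ball, $g$ and its first two derivatives can be computed to $s$ digits in time polynomial in $b$ and $s$.*

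*Then a point $v$ with $g(v)\ge g(v^*)-\epsilon$ can be found deterministically in time $\{A+\log(1/\epsilon)\}^{O(A)}b^{O(1)}$.*

*Proof.* We first remove the concave directions. Take $U$ from Lemma 5.3 with $\eta=1/4$. Its dimension $\ell$ is at most $8A$. Let $\Pi$ project on $U^\perp$, and put $\rho=1/(8A^2)$. By (i) and the Schwarz lemma,

$$\|D^2\Lambda(v)-\Sigma\|\le2A^2|v|\le1/4\qquad(|v|\le\rho).$$

Since $\nabla\Lambda(v^*)=v^*$, we also have $|\nabla\Lambda(v)|\le2A\delta+A|v|$. In particular, $|\nabla g|\le1$ and $|g|\le1$ when $|v|\le\rho$.

For $u$ and $w$ in the complexifications of $U$ and $U^\perp$, with $|u|\le\rho/(8A)$ and $|w|\le\rho/2$, define

$$T_u(w)=\Pi\nabla\Lambda(u+w).$$

The derivative of $T_u$ has norm at most $1/4+1/4$, and $|T_u(0)|\le\rho/4$. So $T_u$ maps the ball $|w|\le\rho/2$ into itself and is a contraction. Its unique fixed point $w(u)$ is the uniform limit of the iterates from zero. It is therefore holomorphic in $u$ and real for real $u$, and $O(s)$ iterations compute it to $s$ digits. If $v^*=u^*+w^*$ is the orthogonal decomposition, then $T_{u^*}(w^*)=w^*$, so $w^*=w(u^*)$. If $\ell=0$, this finishes the proof.

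Otherwise let $e_1,\dots,e_\ell$ be an orthonormal basis of $U$, and set

$$G(t)=g(u+w(u)),\qquad u=\delta\sum_jt_je_j .$$

Because $5\delta\sqrt\ell<\rho/(8A)$, the function $G$ is holomorphic and bounded by one near the polydisc $\max_j|t_j|\le5$. Its maximum over $[-1,1]^\ell$ is $g(v^*)$.

We next replace $G$ by a polynomial. If a holomorphic function $f$ of one variable is bounded by one on $|t|\le5$, Cauchy's estimate gives $|f^{(N+1)}|\le(N+1)!\,4^{-N-1}$ on $[-1,1]$. Interpolation at $N+1$ equally spaced nodes of $[-1,1]$ thus has error at most $2^{-N-1}$ on that interval. Apply this to one variable at a time, leaving the later variables complex. The tensor product interpolant of $G$ then has error at most $(1+2^{-N-1})^\ell-1$ on the cube.

Errors in the nodal values are amplified by at most $\{(N+1)N^N\}^\ell$. With $N=O(\log(\ell/\epsilon))$, we therefore obtain from $(N+1)^\ell$ evaluations a rational polynomial $\tilde G$ such that $|\tilde G-G|\le\epsilon/8$ on the cube. It has degree at most $\ell N$ and coefficients of length $(\ell N)^{O(1)}$.

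Renegar's theorem and bisection give a rational $\tau$ with $\max\tilde G-\epsilon/8\le\tau\le\max\tilde G$. Further bisection gives a box of side at most $\epsilon/\ell$ that contains a point where $\tilde G\ge\tau$. Cauchy's estimate gives $|\partial_jG|\le1/4$ on the cube. At the center of the box, therefore, $G\ge g(v^*)-5\epsilon/8$. Output the corresponding $u+w(u)$, suitably rounded. The total time is $(\ell N)^{O(\ell)}b^{O(1)}$. □

**Proof of Theorem 3.2.** Put $R^2=2\log(2n)>2$, $A=(24R)^2$ and $\delta=(10A)^{-5}$. Run (2.3) independently $O((e^2k)^{2\log n})$ times, with $k=\lceil4\delta^{-2}\log n\rceil$. By Theorem 3.1, with probability at least $0.9$ some run ends at a point $y_0$ with $|y_0-y^*|\le\delta$.

We verify Lemma 5.4 for $g(v)=\log\{F(y_0+v)/F(y_0)\}$. With $a_i=Y_i-y_0$ and $\omega_i=\alpha_i(y_0)$,

$$\Lambda(v)=\log M(v),\qquad M(v)=\sum_i\omega_ie^{a_i^Tv}.$$

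By (5.1), $F(y_0)\ge e^{-1/2}F(y^*)\ge c_i/2$ for every $i$. Hence $\sum_i\omega_ie^{|a_i|^2/2}\le2n=e^{R^2/2}$. Jensen's inequality gives

$$\sum_i\omega_i|a_i|^2\le R^2,\qquad \sum_i\omega_ie^{|a_i|^2/R^2}\le e .$$

The matrix $D^2\Lambda(0)$ is the covariance of the $a_i$ under $\omega$, so (ii) holds.

Since $s\le s^2+1/4$, we have $\sum_i\omega_ie^{|a_i|/R}\le e^{5/4}<4$. For complex $v$ with $|v|\le1/(6R)$, convexity gives

$$|M(v)-1|\le\sum_i\omega_i\big(e^{|a_i|/(6R)}-1\big)\le\frac16\sum_i\omega_i\big(e^{|a_i|/R}-1\big)<\frac12 .$$

Thus $\Lambda$ is holomorphic and bounded by one on this ball. Cauchy's estimate in two directions gives $\|D^2\Lambda(v)\|\le(24R)^2$ for $|v|\le1/(12R)$, which proves (i). Condition (iii) follows from the formula for $M$.

Lemma 5.4 now gives a point at which $F\ge e^{-\epsilon}F(y^*)$. Since $A=O(\log n)$ and $k=O(\log^{11}n)$, the time for all runs together is $\{\log(n/\epsilon)\}^{O(\log n)}b^{O(1)}$. This equals the stated bound. □

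The lower bound rests on the fact that exponentially many points in dimension $d$ reproduce a normal convolution with exponentially small error. Let $Z$ be standard normal in $\mathbb R^d$.

**Lemma 5.5.** *There is an integer $C_0\ge3$ such that the following holds for all large $d$. Let $\tau:\mathbb R^d\to[e^{-d/8},e^{d/8}]$ be measurable, and put $\Psi(y)=E\tau(y+Z)$. Draw $n=C_0^d$ independent points from the density proportional to $\tau$ on the ball $\mathcal D=\{|y|\le3\sqrt d\}$, and round them to $O(d)$ digits. Form $F$ with (w1) and $c_i=1/n$. For some $\theta>0$, with probability at least $0.99$,*

$$F/\theta\le\Psi+e^{-d/4}\ \text{ on }\mathbb R^d,\qquad F/\theta\ge\Psi-e^{-d/4}\ \text{ on }[0,1]^d. \tag{5.2}$$

*Proof.* The volume of $\mathcal D$ is at most $(18\pi e)^{d/2}$. So $\theta=(2\pi)^{d/2}/\int_{\mathcal D}\tau$ is at least $C^{-d}$ for an absolute constant $C$. Before rounding,

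$$EF(y)=\theta\,E\big[\tau(y+Z)\,1\{y+Z\in\mathcal D\}\big].$$

This is at most $\theta\Psi(y)$ everywhere. Since $\Pr(|Z|>2\sqrt d)\le e^{-d/2}$, it is at least $\theta\{\Psi(y)-e^{-3d/8}\}$ when $|y|\le\sqrt d$.

The normal kernel is positive definite, so $W(y-y')=\langle k_y,k_{y'}\rangle$ for unit vectors $k_y$ in a Hilbert space. Therefore

$$E\sup_y|F(y)-EF(y)|^2\le E\Big\|\frac1n\sum_ik_{Y_i}-Ek_{Y_1}\Big\|^2\le\frac1n .$$

With probability at least $0.99$ the supremum is at most $10/\sqrt n$, which is below $\theta e^{-d}$ for large $C_0$. As $W$ is Lipschitz, rounding to $O(d)$ digits adds at most $\theta e^{-d}$. □

**Proof of Theorem 3.3.** Consider a 3-CNF formula with $N$ variables and $M$ clauses. Split the variables into $d=\lceil N/l\rceil$ blocks of size $l$, padding the last block. Identify the assignments of a block with $0,\dots,q-1$, where $q=2^l$. The Fejér kernels

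$$\varphi_a(t)=\frac1{q^2}\Big|\sum_{j=0}^{q-1}e^{2\pi\mathrm ij(t-a/q)}\Big|^2,\qquad a=0,\dots,q-1,$$

are nonnegative, sum to one, and satisfy $\varphi_a(a/q)=1$. The Fourier coefficients of each have absolute sum one.

Given $y\in\mathbb R^d$, let block $j$ take the value $a$ with probability $\varphi_a(y_j)$, independently over blocks. Let $\Phi_e(y)$ be the probability that clause $e$ is satisfied, and let $\Phi$ be the average of the $\Phi_e$. Then $\Phi$ never exceeds the largest fraction of clauses that an assignment can satisfy. For a satisfiable formula, all the $\Phi_e$ equal one at some point of $[0,1]^d$.

Each $\Phi_e$ depends on at most three coordinates. Its Fourier coefficients $\hat\Phi_e(\nu)$ have absolute sum at most $q^3$, and they vanish for $|\nu|^2>3q^2$. Put $\eta=\frac12q^{-3}e^{-6\pi^2q^2}$ and

$$T_e(y)=\eta\sum_\nu\hat\Phi_e(\nu)\,e^{2\pi^2|\nu|^2}e^{2\pi\mathrm i\nu^Ty}.$$

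Then $T_e$ is real, $|T_e|\le1/2$, and $ET_e(y+Z)=\eta\Phi_e(y)$.

(a). Remove repeated clauses, so that $M=O(N^3)$. Take $l=\lfloor\frac13\log_2N\rfloor$. Then $q^2=o(d)$ and $\eta/M=e^{-o(d)}$. Apply Lemma 5.5 with $\tau=1+M^{-1}\sum_eT_e$, for which $\Psi=1+\eta\Phi$. The data can be generated by rejection sampling in time $2^{O(d)}=2^{o(N)}$.

Suppose that the formula is satisfiable and $y$ is a $1/n$-mode. By (5.2),

$$1+\eta\Phi(y)+e^{-d/4}\ge(1-1/n)(1+\eta-e^{-d/4}).$$

Hence $1-\Phi(y)\le3e^{-d/4}/\eta=o(1/M)$. If the formula is unsatisfiable, then $\Phi\le1-1/M$ everywhere. Evaluating $\Phi(y)$ thus decides satisfiability, and a few repetitions reduce the error probability below $1/3$.

Since $\log n=O(N/\log N)$, we have $n^{c\log\log n}b^{O(1)}=2^{O(cN)+o(N)}$. For small $c$ this contradicts (e1).

(b). We may assume that every variable occurs, so that $N/3\le M\le DN$. Take $l=\lfloor\frac13\log_2\log N\rfloor$ and $r=\lfloor N^{1/3}\rfloor$. Then $\eta=N^{-o(1)}$. Call an $r$-tuple of clauses disjoint if no two of its members meet the same block. A uniformly random tuple fails to be disjoint with probability at most $3lDr^2/M=o(1)$.

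Let $\tau$ be the average of $\prod_{j\le r}(1+T_{e_j})$ over the disjoint tuples. It lies in $[2^{-r},2^r]$ and can be evaluated in time $2^{o(d)}$. The coordinates of $Z$ are independent, so $\Psi$ is the corresponding average of $\prod_{j\le r}(1+\eta\Phi_{e_j})$. Comparing with the average over all tuples gives $\Psi\le2(1+\eta\Phi)^r$.

For a satisfiable formula, $\Psi$ equals $(1+\eta)^r$ somewhere in $[0,1]^d$. By (5.2), a $1/2$-mode $y$ then satisfies

$$2\{1+\eta\Phi(y)\}^r\ge\tfrac13(1+\eta)^r .$$

So $1-\Phi(y)=O(1/(\eta r))=o(1)$. In the other case of (e2), $\Phi\le1-a'$ everywhere. Now $\log n=O(N/\log\log N)$, and the contradiction follows as in (a).

(c). Take $q=\lfloor d^{1/3}\rfloor$ and $\tau(y)=1+(2d)^{-1}\sum_j\cos(2\pi qy_j)$. Then

$$\Psi(y)=1+\frac{e^{-2\pi^2q^2}}{2d}\sum_j\cos(2\pi qy_j).$$

Consider the open cubes of side $1/q$ centered at the points of $q^{-1}\{1,\dots,q-1\}^d$. The value of $\Psi$ at a center exceeds its values on the boundary of that cube by at least $e^{-2\pi^2q^2}/d$. This is more than $2e^{-d/4}$ for large $d$. By (5.2), each cube contains a local maximum of the required kind. Their number is $(q-1)^d\ge n^{c\log\log n}$. □

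**Proof of Theorem 3.4.** Write $q=p+1$, and choose $B^*$ in the convex hull described in Section 2. Let $\rho_i$ be the least member of $\{1,2,4,\dots\}$ with $\rho_i\ge|r_i|$. Choose a set $J$ of $q$ indices that maximizes $|\det(z_j/\rho_j)_{j\in J}|$. There are only $b^{O(1)}$ possibilities for $J$ and $(\rho_j)_{j\in J}$, and the algorithm tries them all. We analyze the correct one.

By Cramer's rule, each $z_i/\rho_i$ is a linear combination of the $z_j/\rho_j$, $j\in J$, with coefficients in $[-1,1]$. The convex set

$$\mathcal C=\{B:|Y_j-Bz_j|\le\rho_j\ \text{ for all } j\in J\}$$

contains $B^*$. It follows that $|Y_i-Bz_i|\le(2q+1)\rho_i\le3q\rho_i$ for all $B\in\mathcal C$ and all $i$.

Put $f_l(B)=|Y_{I_l}-Bz_{I_l}|^2$, and let $B_k$ minimize

$$L_k(B)=\sum_{j\in J}\rho_j^{-2}|Y_j-Bz_j|^2+\sum_{l\le k}f_l(B)$$

over $\mathcal C$. This strongly convex program can be solved to any precision in polynomial time. We draw the indices from the law $Q$ of Lemma 5.2. To verify the hypothesis of that lemma, we use a stability argument of the kind found in Koren and Levy (2015).

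Let

$$M_k=\sum_{j\in J}\rho_j^{-2}z_jz_j^T+\sum_{l\le k}z_{I_l}z_{I_l}^T,\qquad \lambda_l=z_{I_l}^TM_k^{-1}z_{I_l},$$

so that $\sum_{l\le k}\lambda_l\le q$. Put $\Delta=B_{k-1}-B_k$ and $\Gamma=f_k(B_{k-1})-f_k(B_k)$. The optimality of $B_{k-1}$ and of $B_k$ gives

$$\Gamma\ge L_k(B_{k-1})-L_k(B_k)\ge\operatorname{tr}(\Delta M_k\Delta^T)\ge|\Delta z_{I_k}|^2/\lambda_k .$$

The bound on the residuals gives $\Gamma\le6q\rho_{I_k}|\Delta z_{I_k}|$. Hence $\Gamma\le36q^2\rho_{I_k}^2\lambda_k$.

Under $P$ the indices are exchangeable. Lemma 5.1 and Jensen's inequality give $E_P\max_{l\le k}|r_{I_l}|^2\le2\log(nk)$. Since $\rho_i^2\le1+4|r_i|^2$,

$$E_P\Gamma\le36q^3\{1+8\log(nk)\}/k .$$

Let $\sigma^2=\sum_i\alpha_i|r_i|^2$. Exchangeability also gives $kE_Pf_k(B_k)\le E_PL_k(B^*)\le q+k\sigma^2$. Independence and stationarity give $E_Pf_k(B_{k-1})=\sigma^2+E_P\|B_{k-1}-B^*\|_*^2$. Therefore

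$$E_P\|B_{k-1}-B^*\|_*^2\le E_P\Gamma+q/k=O\big(q^3\log(nk)/k\big).$$

As $\epsilon\ge1/n$, Lemma 5.2 applies with $V=O(\log n)$ and some $k=O(\epsilon^{-1}\log n)$ such that $V/k\le\epsilon$. Repeating the procedure $O(n^2(ek)^V)$ times proves the theorem. □

**Proof of Theorem 4.1.** In this proof, constants depend only on $\gamma$. Let $y^*$ be a global maximizer, and put $q_i^*=1+|Y_i-y^*|^2$. Stationarity reads

$$\sum_ic_i(q_i^*)^{-\gamma-1}(Y_i-y^*)=0, \tag{5.3}$$

so $y^*$ lies in the convex hull of the data. Let $j$ minimize $q_j^*$, and let $s\ge1$ be the power of two with $s^2\le q_j^*<4s^2$. There are polynomially many possible pairs $(j,s)$, and we try them all.

We first locate $y^*$ to within $\delta s$, for any fixed $\delta\in(0,1/2)$. Put $x=y^*-Y_j$, $a_i=Y_i-Y_j$ and $Q_i=s^2+|a_i|^2$. Then $|x|<2s$. By the choice of $j$, we have $|a_i|^2\le4q_i^*$ and $s^2\le q_i^*$. Consequently

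$$|q_i^*-Q_i|=|q_j^*-s^2-2a_i^Tx|\le5s\sqrt{Q_i},\qquad Q_i/5\le q_i^*\le6Q_i .$$

So $\theta_i=(Q_i/q_i^*)^{\gamma+1}$ satisfies $\theta_i\ge1/C$ and $|\theta_i-1|\le Cs/\sqrt{Q_i}$.

Let $\omega_i$ be the probabilities proportional to $c_iQ_i^{-\gamma-1}$. We can compute

$$\bar a=\sum_i\omega_ia_i,\qquad S=\sum_i\omega_ia_ia_i^T/Q_i,$$

and $\operatorname{tr}S\le1$. Equation (5.3) says that $(\sum_i\omega_i\theta_i)x=\sum_i\omega_i\theta_ia_i$. By the Cauchy–Schwarz inequality, every unit vector $e$ satisfies

$$|e^Tx|\le C\big\{|e^T\bar a|+s(e^TSe)^{1/2}\big\}.$$

Apply Lemma 5.3 to $S$, and enlarge $U$ by a rational vector within $\sqrt\eta$ of $\bar a$. Then $x$ lies within $Cs\sqrt\eta$ of $U$. Take $\eta$ to be a small constant, so that $U$ has bounded dimension. A grid of bounded size in $Y_j+U$ then contains a point $y_0$ with $|y_0-y^*|\le\delta s$.

For this $y_0$, put $d_i(v)=y_0+sv-Y_i$ and $q_i(v)=1+d_i(v)^Td_i(v)$. Then $q_i(0)\ge s^2/4$. Define

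$$\Omega=\sum_ic_iq_i(0)^{-\gamma-1},\qquad g(v)=\frac{F(y_0+sv)-F(y_0)}{2\gamma s^2\Omega}.$$

Differentiation gives

$$D^2g(v)=\frac1\Omega\sum_ic_iq_i(v)^{-\gamma-1}\Big\{2(\gamma+1)\frac{d_i(v)d_i(v)^T}{q_i(v)}-I\Big\}.$$

For complex $v$ with $|v|\le1/10$, we have $|q_i(v)-q_i(0)|\le0.44\,q_i(0)$ and $|d_i(v)|\le1.2\sqrt{q_i(0)}$. So $g$ is holomorphic there, with Hessian bounded by a constant. Moreover, $I+D^2g(0)$ is positive semidefinite with trace at most $2(\gamma+1)$.

Lemma 5.4 therefore applies with a constant $A$ that does not depend on $\delta$, and we take $\delta=(10A)^{-5}$ above. Since $s^2\Omega\le4F(y_0)\le4F(y^*)$, an error of $\epsilon/(8\gamma+1)$ in $g$ yields an $\epsilon$-mode. □

**Proof of Theorem 4.2.** We reduce from computing the clique number $\omega$ of a graph with a nonempty edge set $\mathcal E$. Give $\mathbb R^d$ one coordinate for each vertex and one for each edge. We may assume that $d$ is large. Following Nesterov (2003), let

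$$H(u)=\sum_{\{j,k\}\in\mathcal E}u_ju_ku_{jk}.$$

Motzkin and Straus (1965) showed that the maximum of $\sum_{\{j,k\}\in\mathcal E}x_jx_k$ over probability vectors is $(1-1/\omega)/2$. By the Cauchy–Schwarz inequality in the edge coordinates,

$$H^*:=\max_{|u|=1}H(u)=\Big\{\frac2{27}\Big(1-\frac1\omega\Big)\Big\}^{1/2}.$$

It thus suffices to find $H^*$ with error $o(d^{-2})$.

The function $H$ is odd and $H^*<1/2$, so $1+H$ is a probability density with respect to the uniform law on the unit sphere. Let $\mu$ be this distribution, and put $F_\mu(y)=\int W(y'-y)\,\mu(dy')$. Being multilinear, $H$ is a harmonic cubic. The Funk–Hecke formula (Müller, 1966) gives, for $t\ge0$ and $|u|=1$,

$$F_\mu(tu)=f_0(t)+f_3(t)H(u).$$

Here, with $T$ the first coordinate of a uniform point on the sphere,

$$f_0(t)=E(2tT-t^2)_+^\gamma,\qquad f_3(t)=E\Big[(2tT-t^2)_+^\gamma\,\frac{(d+2)T^3-3T}{d-1}\Big].$$

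We claim that any maximizer $t_d$ of $f_0$ satisfies

$$\kappa:=f_3(t_d)\ge c\,d^{-\gamma-3/2}, \tag{5.4}$$

where $c>0$ depends only on $\gamma$. Put $t=2x/\sqrt d$. The variable $\sqrt d\,T$ converges in law to a standard normal variable $\zeta$, and each of its moments is bounded in $d$. Hence, uniformly for $x$ in compact sets,

$$(d/4)^\gamma f_0(t)\to x^\gamma E(\zeta-x)_+^\gamma,\qquad (d/4)^\gamma d^{3/2}f_3(t)\to x^\gamma E\big[(\zeta-x)_+^\gamma(\zeta^3-3\zeta)\big].$$

The moment bounds also give $(d/4)^\gamma f_0(t)\le C\min(x^\gamma,1/x)$. So the maximizing $x$ stays in a compact subset of $(0,\infty)$.

It remains to see that the second limit is positive for $x>0$. Integration by parts gives $E[(\zeta-x)_+(\zeta^3-3\zeta)]=x\phi(x)>0$, where $\phi$ is the standard normal density. This settles $\gamma=1$. For $\gamma>1$, use

$$(\zeta-x)_+^\gamma=\gamma(\gamma-1)\int_x^\infty(x'-x)^{\gamma-2}(\zeta-x')_+\,dx'.$$

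This proves (5.4).

The function $\Theta(a)=\max_{t\ge0}\{f_0(t)+a|f_3(t)|\}$ is convex, and $\Theta(a)\ge\Theta(0)+\kappa a$. All its chords on $[0,\infty)$ therefore have slope at least $\kappa$. Since $H$ is odd, $\max F_\mu=\Theta(H^*)$, while $F_\mu(tu)\le\Theta(|H(u)|)$. It follows that

$$0\le H^*-|H(u)|\le\{\max F_\mu-F_\mu(tu)\}/\kappa. \tag{5.5}$$

Draw $n=\lceil d^{2\gamma+10}\rceil$ points from $\mu$ by rejection sampling, and round each to within $1/n$. The function $W$ is Lipschitz and is an average of indicators of balls. Balls have VC dimension $d+1$, so their expected maximal empirical discrepancy is $O(\sqrt{d/n})$; see Devroye and Lugosi (2001). With probability at least $0.99$, then,

$$\sup_y|F(y)-F_\mu(y)|=O(d^{-\gamma-9/2}).$$

Let $tu$ be a $1/n$-mode of $F$. Since $F\le1$, (5.4) and (5.5) show that $|H(u)|$ is within $O(d^{-3})$ of $H^*$. This determines $\omega$, and the reduction runs in polynomial time. □

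## References

[1] Carreira-Perpiñán, M. Á. (2007). Gaussian mean-shift is an EM algorithm. IEEE Trans. Pattern Anal. Mach. Intell., **29**, 767-776.

[2] Cleveland, W. S. (1979). Robust locally weighted regression and smoothing scatterplots. JASA, **74**, 829-836.

[3] Delyon, B., Lavielle, M. and Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. Ann. Statist., **27**, 94-128.

[4] Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. J. Roy. Statist. Soc. B, **39**, 1-38.

[5] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

[6] Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. Electronic Colloquium on Computational Complexity, TR16-128.

[7] Edelsbrunner, H., Fasy, B. T. and Rote, G. (2013). Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. Discrete Comput. Geom., **49**, 797-822.

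[8] Fan, J., Hu, T. C. and Truong, Y. K. (1994). Robust non-parametric function estimation. Scand. J. Statist., **21**, 433-446.

[9] Huang, K., Fu, X. and Sidiropoulos, N. D. (2018). On convergence of Epanechnikov mean shift. Proc. AAAI. arXiv:1711.07441.

[10] Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. J. Comput. System Sci., **62**, 367-375.

[11] Koren, T. and Levy, K. Y. (2015). Fast rates for exp-concave empirical risk minimization. Advances in Neural Information Processing Systems, **28**.

[12] Lee, J. C. H., Li, J., Musco, C., Phillips, J. M. and Tai, W. M. (2021). Finding an approximate mode of a kernel density estimate. Proc. 29th European Symposium on Algorithms.

[13] Li, J., Ray, S. and Lindsay, B. G. (2007). A nonparametric statistical approach to clustering via mode identification. J. Mach. Learn. Res., **8**, 1687-1723.

[14] Luo, X., Musco, C. and Widdershoven, C. (2023). Dimensionality reduction for general KDE mode finding. Proc. 40th International Conference on Machine Learning.

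[15] Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. Proc. 44th ICALP.

[16] Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., **17**, 533-540.

[17] Müller, C. (1966). *Spherical Harmonics*. Springer, Berlin.

[18] Nesterov, Yu. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

[19] Phillips, J. M. and Tai, W. M. (2020). Near-optimal coresets of kernel density estimates. Discrete Comput. Geom., **63**, 867-887.

[20] Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput., **13**, 255-299.

[21] Rissanen, J. (1984). Universal coding, information, prediction, and estimation. IEEE Trans. Inform. Theory, **30**, 629-636.

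[22] Shenmaier, V. (2019). A structural theorem for center-based clustering in high-dimensional Euclidean space. In *Machine Learning, Optimization, and Data Science*. Springer.

[23] Song, W., Wang, H. and Yao, W. (2009). On the robust modal local polynomial regression. International Journal of Statistical Sciences, **9**, 217-231.

[24] Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. Math. Programming, **57**, 279-311.

[25] Yamasaki, R. and Tanaka, T. (2023). Convergence analysis of mean shift. arXiv:2305.08463.

[26] Yao, W., Lindsay, B. G. and Li, R. (2012). Local modal regression. J. Nonparametr. Stat., **24**, 647-663.
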